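# Stochasticity of Deterministic Gradient Descent without Ergodicity Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong and Tao (2020) proposed that gradient descent with a large learning rate, run on an objective with a micro-scale $\epsilon$, has the same long-time statistics as a noisy iteration. Their theorem assumes that suitable invariant distributions exist, and it does not show that the iterates approach them. This article proves both facts for one-dimensional objectives with a periodic micro-scale, outside a parameter set of vanishing relative measure. When the macroscopic objective is strongly convex, gradient descent is mixing, and its statistical limit is within $O(\sqrt\epsilon)$ of the stationary law of the noisy iteration. In every dimension, and also for aperiodic micro-scales, an entropy bound of optimal order is shown to identify the limit of invariant distributions. Counter-examples show that neither the exclusion of parameters nor the entropy bound can be dropped.

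## 1 Introduction

Gradient descent (GD) is usually analyzed with a learning rate (LR) so small that the iterates settle at a stationary point. Stochastic GD with a fixed LR does not settle, and is described by a stationary distribution. Kong and Tao (2020) found that the second description can also fit plain GD. If the objective oscillates on a scale much finer than the LR, the gradient of the oscillation acts like noise.

Their main theorem is conditional. It starts from invariant distributions of GD that satisfy a continuity hypothesis, and concludes that their weak limit is stationary for a stochastic map. Existence, ergodicity and mixing are supported numerically, and no rate is given. Under explicit conditions on a one-dimensional objective, we prove that for most parameters:

- almost every orbit is equidistributed with respect to an invariant distribution that has a density;
- this distribution is stationary for the stochastic map up to an error $O(\sqrt\epsilon)$;
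- if the macroscopic objective is strongly convex, an ensemble of orbits reaches this accuracy exponentially fast and keeps it for all time.

### 1.1 Main Results

Consider $f(x)=f_0(x)+\epsilon f_1(x/\epsilon)$ on $\mathbb R^d$, where $f_0\in\mathcal C^4$ and $f_1\in\mathcal C^3$ has bounded derivatives of orders 1 to 3. Put $T(x)=x-\eta\nabla f_0(x)$. The GD map and the stochastic map are
$$\varphi(x)=T(x)-\eta\nabla f_1(x/\epsilon),\qquad \hat\varphi(x)=T(x)+\eta\zeta,$$
where the random variable $\zeta$, specified below, is drawn independently at each step.

The LR $\eta$ ranges over a compact interval $I\subset(0,\infty)$. We fix compact convex sets $J\subset\operatorname{int}J'$ with nonempty interiors, and assume throughout that
$$T(x)-\eta\nabla f_1(y)\in J\qquad\text{for all }x\in J',\ y\in\mathbb R^d,\ \eta\in I.$$
If $f_0$ is strongly convex and $L$-smooth and $I\subset(0,2/L)$, any large ball about the minimizer can serve as $J$.

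**Notation.** Distributions of iterates are supported in $J$, and *nondegenerate* means absolutely continuous. The law of $x_n=\varphi^n(x_0)$ is $\nu_n$. The transition kernel of $\hat\varphi$ is $P$, so $\mu P$ is the image of $\mu$ under $\hat\varphi$. We write $W_1$ for the 1-Wasserstein distance, $|A|$ for Lebesgue measure, and $|\rho|_{BV}=\int_{\mathbb R^d}|\nabla\rho|$. Constants $C,c>0$ depend only on $f_0,f_1,I,J,J'$, and $\epsilon$ is always sufficiently small.

**Condition 1** (any $d$). There are a random variable $\zeta$ and $\kappa\in(0,1]$ such that:

(a) $\omega(R):=\sup_Q W_1(-\nabla f_1(U_Q),\zeta)\to0$ as $R\to\infty$, where $Q$ ranges over cubes of side $R$ and $U_Q$ is uniform on $Q$;

(b) $|\{y\in Q:|\det\nabla^2f_1(y)|\le r\}|\le Cr^\kappa$ for all unit cubes $Q$ and all $r>0$.

**Condition 2** ($d=1$).

(a) $f_1$ is periodic and $|f_1''|+|f_1'''|>0$. We take $\zeta=-f_1'(U)$, with $U$ uniform on a period.

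(b) For some $\kappa\in(0,1]$ and all $r>0$, $|\{x\in J':|f_0''(x)|\le r\}|\le Cr^\kappa$.

(c) If $x\in J'$, $f_1''(z)=0$ and $f_0'(x)+f_1'(z)=0$, then $xf_0''(x)\neq0$.

**Example 1.** Cond. 1 holds if $\det\nabla^2f_1\not\equiv0$ and $f_1$ is either periodic and analytic, or a finite trigonometric sum with arbitrary real frequencies. Part (a) is Kronecker–Weyl equidistribution. For (b), the translates of $\det\nabla^2f_1$ lie in a compact family of nonzero analytic functions, so the usual sublevel estimate is uniform.

**Example 2.** Cond. 2(b) holds if $f_0$ is strongly convex, or analytic and not affine. For strongly convex $f_0$ and $f_1=\sin$, all of Cond. 2 reduces to $f_0'(0)\ne\pm1$.

**Theorem 1** (informal version of Thm. 7 and Cor. 8). *Assume Cond. 2, with $f_0$ strongly convex and $L$-smooth. For almost every $\eta<2/L$, the following holds for all $\epsilon$ in a set of density one at $0$. GD has a unique nondegenerate invariant distribution. It attracts every nondegenerate ensemble, describes almost every orbit, and is $O(\sqrt\epsilon)$-close to the stationary law of $\hat\varphi$.*

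**Theorem 2** (informal version of Thm. 4). *Assume Cond. 1. If invariant densities $\rho_\epsilon$ of GD satisfy $\int\rho_\epsilon\log^+\rho_\epsilon=o(\log\frac1\epsilon)$, then all their weak limit points are stationary for $\hat\varphi$.*

**Theorem 3** (informal version of Prop. 6). *Theorem 1 does not extend to all small $\epsilon$, and Theorem 2 fails with $O$ in place of $o$.*

**Remark 1.** Existence and mixing are proved for periodic micro-scales in dimension one, and for sums of such objectives over coordinates. We do not prove them for coupled objectives in higher dimension or for aperiodic micro-scales.

### 1.2 Related work

The closest work is Kong and Tao (2020), to whom the model and the stochastic map are due. They prove Li–Yorke chaos, which does not by itself describe a set of orbits of positive measure. Lim et al. (2022) obtain stochastic limits for GD perturbed by a separate chaotic system, using homogenization theory (e.g., Gottwald and Melbourne, 2013). There the ergodic properties of the driver are known in advance. We know of no earlier proof of these properties for the multiscale GD map itself.

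Our main theorem is a parameter exclusion result in the tradition of Jakobson (1981) and Benedicks and Carleson (1985). For circle maps $\theta\mapsto\theta+a+L\Phi(\theta)$, Wang and Young (2006) obtain a positive measure of chaotic parameters, and Takahasi (2009) shows that this measure becomes full as $L\to\infty$. Those maps have a fixed number of critical points. Pacifico et al. (1998) treat infinitely many critical points accumulating at a singularity.

The GD map has about $1/\epsilon$ critical points, and its slope is also about $1/\epsilon$. One therefore expects some critical value to land where $|\varphi'|<1$ for a non-negligible share of parameters. Our argument allows such returns, and excludes two consecutive ones by counting lattice points.

Several tools are borrowed:

- The binding argument in Lemma 13 is that of Benedicks and Carleson.
- The distortion intervals, and the idea of counting only the unexpected part of a return, follow Tsujii (1993) and Gao and Shen (2014).
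- The regular times in Lemma 16 are a version of hyperbolic times (Alves et al., 2000).
- Lemma 12 uses the divided-difference method for integer points near curves (e.g., Huxley and Sargos, 1995).
- Theorem 4 uses an inequality of Lasota–Yorke (1973) type. Its finite-time part is in the spirit of Blumenthal (2017).

## 2 Theory

*Appendix A contains the proofs not given here.*

### 2.1 Relating the two maps in any dimension

For a distribution $\mu$ with density $\rho$, let $H(\mu)=\int\rho\log^+\rho$.

**Theorem 4** (entropy criterion). *Assume Cond. 1. For every $\eta\in I$ and every small $\epsilon$:*

*(i) Each nondegenerate $\varphi$-invariant distribution $\mu$ satisfies*
$$W_1(\mu,\mu P)\le C\Big(\omega(\epsilon^{-1/4})+\frac{1+H(\mu)}{\log(1/\epsilon)}\Big).$$

*(ii) If $\nu_0$ has a density with $|\rho|_{BV}\le\epsilon^{-1/2}$, then for all $n\ge0$,*
$$W_1(\nu_{n+1},\nu_nP)\le C\big(\omega(\epsilon^{-1/4})+(n+1)\epsilon^{\kappa/4}\big).$$

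Since $\mu\mapsto\mu P$ is weakly continuous, (i) implies Theorem 2. It requires no smoothness of the densities, and allows them to be as large as $\epsilon^{-o(1)}$.

### 2.2 The stochastic map: contraction

The next lemma is the standard synchronous coupling, also used by Kong and Tao.

**Lemma 5.** *If $T$ is $\lambda$-Lipschitz on $J$ with $\lambda<1$, then $P$ has a unique stationary law $\pi$ on $J$. For all $\mu$ and $\nu$,*
$$W_1(\nu,\pi)\le W_1(\nu,\mu P)+\lambda W_1(\mu,\pi).$$

*Proof.* Using the same $\zeta$ for two initial points shows that $P$ contracts $W_1$ by $\lambda$. Apply the contraction principle and the triangle inequality. ∎

### 2.3 The deterministic map

We begin with what can go wrong. The following objective satisfies both conditions.

**Proposition 6** (counter-examples). *Let $f_0=x^2/2$, $f_1=\sin$ and $0<\eta<2$.*

*(i) There are intervals of $\epsilon$, accumulating at $0$, on which $\varphi$ has an attracting fixed point.*

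*(ii) There are $\epsilon_k\to0$ and nondegenerate invariant distributions $\mu_k$ with $H(\mu_k)\le2\log(1/\epsilon_k)+C$ that converge to the point mass at $-1$. This limit is not stationary for $\hat\varphi$.*

**Remark 2.** By (ii), nondegeneracy alone, as assumed in the informal Theorem 1 of Kong and Tao (2020), does not identify the limit. The continuity hypothesis of their Theorem 4 is automatic for each fixed $\epsilon$, whereas their proof uses it uniformly in $\epsilon$. Under Cond. 1, the entropy bound is an explicit substitute.

#### 2.3.1 Ergodicity and mixing

**Theorem 7** (stochasticity for most parameters). *Assume Cond. 2. There are $\alpha>0$ and a Borel set $\mathcal G\subset I\times(0,1)$ with*
$$\big|(I\times(0,r))\setminus\mathcal G\big|\le Cr^{1+\alpha}\qquad(0<r<1)$$
*such that the following hold for $(\eta,\epsilon)\in\mathcal G$.*

*(i) The map $\varphi$ has at least one, and only finitely many, ergodic nondegenerate invariant distributions. For Lebesgue-almost every $x_0\in J$, the empirical distribution $\frac1n\sum_{i<n}\delta_{x_i}$ converges weakly to one of them.*

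*(ii) Every nondegenerate invariant distribution satisfies $W_1(\mu,\mu P)\le C\sqrt\epsilon$.*

*(iii) If $\nu_0$ has a density with $|\rho|_{BV}\le1/\epsilon$, then $W_1(\nu_{n+1},\nu_nP)\le C\sqrt\epsilon$ for every $n\ge1$.*

*(iv) If all orbits of $T$ in $J$ converge to the same point, the nondegenerate invariant distribution $\mu_\epsilon$ is unique. Moreover $\nu_n\to\mu_\epsilon$ in total variation for every nondegenerate $\nu_0$. In particular, $\varphi$ is mixing.*

No convexity is assumed in this theorem. With strong convexity, Lemma 5 turns (ii) and (iii) into distances from the stationary law.

**Corollary 8** (convergence rate). *Suppose also that $\lambda=\max_J|1-\eta f_0''|<1$. For $(\eta,\epsilon)\in\mathcal G$, $\nu_0$ as in (iii), and all $n\geq 1$,*
$$W_1(\mu_\epsilon,\pi)\le\frac{C\sqrt\epsilon}{1-\lambda},\qquad W_1(\nu_n,\pi)\le\lambda^{n-1}|J|+\frac{C\sqrt\epsilon}{1-\lambda}.$$

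**Remark 3** (fixed LR). Consider the $\eta$ whose excluded values of $\epsilon$ in $(0,2^{-j})$ have measure above $2^{-j(1+\alpha/2)}$. They form a set of measure at most $C2^{-j\alpha/2}$. By Borel–Cantelli, for almost every $\eta$ the set $\{\epsilon:(\eta,\epsilon)\in\mathcal G\}$ has density one at $0$. Our exponent $\alpha$ is very small and has not been optimized.

**Remark 4** (separable objectives). Suppose $f$ is a sum of $d$ functions of one coordinate each, all satisfying the hypotheses of Cor. 8. On the intersection of their sets $\mathcal G$, product densities converge in $L^1$ to the product of the invariant densities. Their span is dense, so (iv) holds in $\mathbb R^d$. Coupling coordinatewise gives $W_1(\mu_\epsilon,\pi)=O(\sqrt\epsilon)$.

#### 2.3.2 Lyapunov exponent

**Theorem 9.** *Assume Cond. 2. For $(\eta,\epsilon)\in\mathcal G$ and Lebesgue-almost every $x_0\in J$,*
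$$\lim_{n\to\infty}\frac1n\log|(\varphi^n)'(x_0)|=\log\frac\eta\epsilon+\mathbb E\log|f_1''(U)|+O\Big(\sqrt\epsilon\log\frac1\epsilon\Big).$$

Kong and Tao (2020, Theorem 9) give the same leading terms, with error $O(\epsilon+\eta)$, assuming ergodicity. Here that assumption is removed, and the error vanishes at fixed LR.

## 3 Examples

**Convex objectives.** Take $f_1=\sin$. For $f_0=x^2/2$, Cor. 8 applies on every compact interval $I\subset(0,2)$. For $f_0=x^4/4$, all of Thm. 7 applies, for instance with $I=[0.05,0.1]$, $J=[-1.8,1.8]$ and $J'=[-2,2]$. This proves, for most parameters, the mixing that Kong and Tao observed for this objective.

**A double well.** For $f_0=k(x^2-1)^2$ with $k>0$, $f_1=\sin$ and small LR, Cond. 2 holds unless $k=3\sqrt3/8$. That value is the barrier-crossing threshold found by Kong and Tao.

**The role of Cond. 2(c).** For $f_0=(x-1)^2/2$ and $f_1=\sin$, only (c) fails. The origin is then an attracting fixed point for every $\epsilon$ and every $\eta\in(0,2)$, so (c) cannot simply be removed.

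## Broader Impact

This work is theoretical. It describes when the randomness of large-LR GD can be relied on, and shows that exceptional parameters exist.

## A Proofs

We use the variable $y=x/\epsilon$, in which GD is $F(y)=\varphi(\epsilon y)/\epsilon$ on $X=J/\epsilon$. The operator $\mathcal L$ pushes densities forward by $F$. Only the values of $f_0$ on $J'$ matter, so we may assume that $f_0$ has compact support.

For a 1-Lipschitz function $\phi$, put
$$\psi_\phi(y)=\phi\big(T(\epsilon y)-\eta\nabla f_1(y)\big)-\mathbb E\,\phi\big(T(\epsilon y)+\eta\zeta\big).$$
This function is bounded by $C$ and is $C$-Lipschitz. By Kantorovich duality,
$$W_1(\nu_{n+1},\nu_nP)=\sup_\phi\mathbb E\,\psi_\phi(y_n).\tag{1}$$

### A.1 On the relation between the two maps

*Proof of Thm. 4.* Put $K=1/\epsilon$, $\psi=\psi_\phi$ and $\Delta=\omega(K^{1/4})+K^{-1/4}$. Define the cutoff
$$w=\min\{1,(K^{1/4}|\det\nabla^2f_1|-1)_+\}.$$
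We have $DF=-\eta K\nabla^2f_1+O(1)$ and $D^2F=O(K)$. Near the support of $w$, therefore, $(DF)^{-1}=O(K^{-3/4})$ and its derivative is $O(K^{-1/2})$. For $0\le\theta\le1$, the matrix field $we^{\theta\psi}(DF)^{-1}$ thus has supremum and Lipschitz constant $O(K^{-1/2})$.

Let $\rho_0$ be a probability density on $X$ with $|\rho_0|_{BV}\le K^{-1/2}$. This is the hypothesis of (ii) after rescaling. Define
$$\rho_{n+1}=\mathcal L(we^{\theta\psi}\rho_n),\qquad V_n=|\rho_n|_{BV},\qquad m_n=\int\rho_n=\mathbb E\prod_{i<n}w(y_i)e^{\theta\psi(y_i)}.$$
For a test vector field $v$ we have $(\operatorname{div}v)\circ F=\operatorname{tr}[D(v\circ F)(DF)^{-1}]$. Integration by parts gives, for some $C_1\ge1$,
$$V_{n+1}\le C_1K^{-1/2}(V_n+m_n).$$

The mean of $\psi$ on any cube of side $K^{1/4}$ is $O(\Delta)$, as one sees by freezing $\epsilon y$. Poincaré's inequality on a grid of such cubes gives
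$$\Big|\int\psi\rho_n\Big|\le C\Delta m_n+CK^{1/4}V_n.\tag{2}$$
Since $e^{\theta\psi}\le1+\theta\psi+C\theta^2$, induction yields a constant $C_2$ such that
$$m_n\le A^n,\qquad V_n\le2C_1K^{-1/2}A^n,\qquad\text{where }A=e^{C_2\theta(\theta+\Delta)}.\tag{3}$$

Take $\theta=0$. Cond. 1(b) and Poincaré's inequality on unit cubes give $\int(1-w)\rho_n\le CK^{-\kappa/4}$. Hence
$$\mathbb E\Big[1-\prod_{i<n}w(y_i)\Big]\le CnK^{-\kappa/4}.\tag{4}$$
The law of $y_n$ equals $\rho_n\,dy$ plus a positive measure whose mass is the left side of (4). So (1)–(4) prove (ii).

For (i), let $\rho_0$ be uniform on $X$, so that $|\rho_0|_{BV}=O(1/K)$. Choose
$$n=\lceil K^{\kappa/8}\rceil,\qquad\theta=K^{-\kappa/32},\qquad\delta=C_2(\theta+\Delta)+\theta.$$
Let $E\subset J$ be the set of $x_0$ with $\sum_{i<n}\psi(y_i)>n\delta$. By (3), (4) and Markov's inequality,
$$|E|/|J|\le CnK^{-\kappa/4}+e^{-n\theta^2}\le CK^{-\kappa/8}.$$
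Splitting according to whether the density of $\mu$ exceeds $K^{\kappa/16}$ gives
$$\mu(E)\le CK^{-\kappa/16}+\frac{16H(\mu)}{\kappa\log K}.$$
By invariance, $\int\psi(x/\epsilon)\,d\mu\le\delta+C\mu(E)$. Take the supremum over $\phi$. ∎

### A.2 On the counter-examples

*Proof of Prop. 6.* Here $F(y)=(1-\eta)y-a\cos y$, with $a=\eta/\epsilon$. For a large integer $k$, substitute $y=-2\pi k+(2z-1+\eta)/a$. The map becomes
$$G(z)=z^2+t+O(a^{-2}),\qquad t=\tfrac12a(2\pi k\eta-a)+\tfrac14(1-\eta^2),$$
with the error measured in $\mathcal C^4$ on bounded sets. As $a$ varies within $O(1/k)$ of $2\pi k\eta$, the parameter $t$ covers $[-3,1]$. For $t$ near $0$ there is an attracting fixed point, which proves (i).

For $t\in[-3,-1]$, let $z_c$ be the critical point of $G$ near $0$, and $p$ its fixed point near $(1+\sqrt{1-4t})/2$. For the exact quadratic, $G^2(z_c)-p$ vanishes only at $t=-2$, where it changes sign. So there are parameters $a_k$ with $G^2(z_c)=p$ and $t\to-2$.

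Rescale $[G(z_c),p]$ affinely to $[-2,2]$. Then $G(\pm2)=2$, $G(z_c)=-2$, and $G\to z^2-2$ in $\mathcal C^4$. Consequently
$$G+2=(z-z_c)^2A_1,\qquad2-G=(4-z^2)A_2,\qquad G'=2(z-z_c)A_3,$$
with each $A_i\to1$ in $\mathcal C^1$.

In the Ulam–von Neumann coordinate $z=2\cos\theta$, the map has two full branches, and its absolute slope $2A_3/\sqrt{A_1A_2}$ tends to $2$ in $\mathcal C^1$. Its iterates therefore have uniformly bounded distortion, so the images of Lebesgue measure have uniformly bounded densities. A limit of their averages is invariant. In the variable $z$, its density is at most $C(4-z^2)^{-1/2}$.

In the variable $x$, this distribution lives on an interval of length comparable to $\epsilon_k^2$ near $-2\pi k\epsilon_k$, which tends to $-1$. The entropy bound follows by scaling. Finally, a point mass is not stationary because $\zeta$ is nonconstant. ∎

### A.3 On the deterministic map: selection of parameters

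#### A.3.1 Setup

Assume Cond. 2. Rescaling $f_1$ and $\epsilon$, we take the period to be $1$. Put $h=f_0'$, $g=f_1'$, $a=\eta/\epsilon$ and $b=1/\epsilon$, so that
$$F(y)=y-ah(y/b)-ag(y).$$
For large $K$, we consider parameters within bounded distance of
$$\Omega_K=\{(a,b):K\le b\le2K,\ a/b\in I\}.$$
We have $F'=-ag'+O(1)$ and $F''=-ag''+O(1/K)$. With $x=y/b$,
$$\partial_aF=-h(x)-g(y),\qquad\partial_bF=\eta xh'(x).\tag{5}$$
These two functions and their first derivatives in $(y,a,b)$ are bounded.

Let $Z$ be the zero set of $g'$, a finite union of cosets of $\mathbb Z$. The critical points of $F$ are $c_z=z+O(1/K)$ for $z\in Z$, and their parameter derivatives are $O(1/K)$. Call $z$ and $c_z$ *relevant* if $\operatorname{dist}(z,X)\le1$. There are $O(K)$ relevant critical points, and their images lie in $X$. The critical point nearest to any point of $X$ is relevant.

Choose $M=C_0K$, with $C_0$ so large that $q=|F'|/(2M)$ is at most $1$ and is $\frac1{100}$-Lipschitz. Then $q$ is comparable to the distance to the critical set. Define the *depth* $s=-\log_Mq$.

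Along an orbit $y_i=F^i(y)$, write $q_i=q(y_i)$ and $s_i=s(y_i)$. Set
$$u_0=0,\qquad\sigma_i=(s_i-u_i)_+,\qquad u_{i+1}=(u_i+\sigma_i+s_i-1)_+,\tag{6}$$
and
$$S_n=\sum_{i<n}\sigma_i,\qquad E_n=\sum_{i<n}(1-s_i),\qquad D_n=|(F^n)'(y)|=2^nM^{E_n},\qquad r_n=\frac{M^{-u_n}}{D_n}.$$
Informally, $M^{-u_n}$ is the size of a neighborhood of $y_n$ that pulls back with bounded distortion, and $\sigma_n$ is the depth in excess of that size. The recursion restarts whenever $u_n=0$. If the orbit hits a critical point, all later $S_n$ and $u_n$ are set to $\infty$.

Since $u_i+\sigma_i=\max(u_i,s_i)$, we have $r_{i+1}\le\frac12\min(r_i,q_i/D_i)$. Thus
$$r_n\le2^{-n},\qquad r_nD_i\le2^{i-n}q_i\quad(i<n).\tag{7}$$

Fix the constants
$$\gamma=\frac\kappa{120},\qquad\chi=\frac\gamma5,\qquad B=\frac{100}\chi,\qquad N=\lceil4B\rceil,\qquad\alpha=\frac{\gamma}{160N2^N}.$$

Tile the parameter plane by half-open unit squares. Consider a square and a $z$ that is relevant at some point of its intersection with $\Omega_K$. By (5), Cond. 2(c) and compactness, we can choose $\partial\in\{\partial_a,\partial_b\}$ such that
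$$|(\partial F)(c_z)|\ge c\quad\text{on the 2-neighborhood of the square.}\tag{8}$$
Fix these choices. A parameter in $\Omega_K$ is *good* if it has the following properties.

- **(P1)** No orbit starting in $X$ or at a relevant critical point has three consecutive depths above $1-\gamma$.
- **(P2)** For each relevant $z$, $s(F(c_z))\le1+\alpha$ and $|\partial[F^2(c_z)]|\ge M^{-\alpha}$.
- **(P3$_n$)**, for every $n\ge1$: for each relevant $z$, $S_n(F(c_z))\le1+8\alpha n$.

#### A.3.2 Distortion and moments

**Lemma 10.** *Let $q_i>0$ for $i<n$. Let $y'_0=y_0+\xi_0$ and $y'_{i+1}=F(y'_i)+\xi_{i+1}$. Suppose*
$$\sum_{i\le n}|\xi_i|/D_i\le r,\qquad r\sum_{i<n}D_i/q_i\le1.$$
*Then $|y_i'-y_i|\le2rD_i$ and $|q(y_i')-q_i|\le rD_i/50$ for $i\le n$. If $(y'_i)$ is an orbit, then also $0.9\le D_i(y_0')/D_i\le1.1$.*

*Proof.* The numbers $e_i=|y_i'-y_i|/D_i$ satisfy
$$e_{i+1}\le e_i\Big(1+\frac{e_iD_i}{100q_i}\Big)+\frac{|\xi_{i+1}|}{D_{i+1}}.$$
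By induction, $e_i\le r\exp(1/50)\le2r$. The bound on $q$ follows from its Lipschitz constant. It gives $\sum_{i<n}|\log(q(y_i')/q_i)|\le1/25$, which proves the last claim. ∎

By (7), the second hypothesis always holds with $r=r_n$.

**Lemma 11.** *Let $q_i(t)\in[0,1]$ be measurable functions on $(-1,2)$, and define $u_i(t)$ and $S_i(t)$ from them as above. Let $G\subset[0,1]$ be measurable and $A\ge1$. Suppose each $t\in G$ has open intervals $(-1,2)\supset U_0(t)\supset\dots\supset U_{n-1}(t)\ni t$ such that, for $k<n$:*

*(a) $|\log(q_i(t')/q_i(t))|\le2^{i-k}$ for $i<k$ and $t'\in U_k(t)$;*

*(b) $|\{t'\in U_k(t):q_k(t')\le\ell\}|\le A\ell M^{u_k(t)}|U_k(t)|$ for all $\ell>0$.*

*Then $\int_GM^{\beta S_n}\le3(C_\beta A)^n$ for $0<\beta<1$.*

*Proof.* By (a), (6) and induction, $|u_i(t')-u_i(t)|\le2^{i-k}/\log M$ for $i\le k$. Hence $|S_k(t')-S_k(t)|\le2/\log M$. So $M^{u_k}$ and $M^{S_k}$ vary by bounded factors on $U_k(t)$.

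Now $M^{\sigma_k}=\max(1,M^{-u_k}/q_k)$. By (b), it exceeds $\ell\ge1$ on a fraction at most $CA/\ell$ of $U_k(t)$. Therefore
$$\int_{U_k(t)}M^{\beta S_{k+1}}\le C_\beta A\int_{U_k(t)}M^{\beta S_k}.$$

Put $O_k=\bigcup_{t\in G}U_k(t)$. Every compact subset of $O_k$ has a finite cover by these intervals with multiplicity at most two. The same inequality therefore holds on $O_k$, with the constant doubled. Iterate it along $G\subset O_{n-1}\subset\dots\subset O_0$. ∎

Apply this with the initial point as the variable and $U_k(y)=(y-r_k,y+r_k)$, discarding the countably many preimages of critical points. By Lemma 10, (a) holds, and $F^k$ maps $U_k(y)$ monotonically into an interval of length $4$, with slope comparable to $D_k$. This gives (b) with $A=C$. Thus, for every parameter and every interval $Q$ of length at most $1$,
$$\int_QM^{S_n/2}\,dy\le C^n\qquad(n\ge1).\tag{9}$$

#### A.3.3 Consecutive deep returns are rare

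**Lemma 12.** *(P1) fails on a subset of $\Omega_K$ of area at most $CK^{2-\gamma}$.*

*Proof.* Put $w(z)=h(z/b)+g(z)$. A point of depth above $1-\gamma$ is within $CK^{\gamma-1}$ of some $z\in Z$, and its image is within $\Delta=CK^{2\gamma-1}$ of $F(z)$. Enlarging $C$, failure of (P1) gives relevant $z_0,z_1,z_2$ with
$$|z_0-aw(z_0)-z_1|\le\Delta,\qquad|z_1-aw(z_1)-z_2|\le\Delta.\tag{10}$$

*Step 1: small $w(z_0)$.* There are finitely many values $v\in g(Z)$. By Cond. 2(c), the zeros of each $h+v$ in $J'$ are simple and nonzero. This has two consequences:

- For fixed $b$, at most $C(K\ell+1)$ relevant $z$ satisfy $|w(z)|\le\ell$.
- For fixed $z$, the values of $b$ at which $z$ is relevant and $|w(z)|\le K^{-3/2}$ have measure $O(K^{-1/2})$.

Discard those $b$ for all $z$, at a cost of area $O(K^{3/2})$. Fix a remaining $b$. It suffices to bound the measure of bad $a$ by $CK^{1-\gamma}$.

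For a given $z_0$, the first inequality in (10) can hold only on a set of $a$ of measure at most $C\Delta(K+1/|w(z_0)|)$. Only boundedly many $z_0$ have $|w(z_0)|\le1/K$. So the points with $|w(z_0)|\le K^{-3\gamma}$ contribute at most
$$C\Delta(K^{2-3\gamma}+K^{3/2})\le CK^{1-\gamma}.$$

*Step 2: reduction to counting.* Now let $|w(z_0)|>K^{-3\gamma}$. Each pair $(z_0,z_1)$ confines $a$ to an interval of length $CK^{5\gamma-1}$. It remains to show that at most $CK^{2-6\gamma}$ pairs occur.

Fix the residue classes of $z_1$ and $z_2$ modulo $1$, and let $v=g(z_1)$. Eliminating $a$ from (10) gives
$$|\Psi(z_1)-z_2|\le CK^{5\gamma-1},\qquad\Psi(z)=z+(z-z_0)\frac{h(z/b)+v}{w(z_0)}.\tag{11}$$
With $x=z/b$ and $x_0=z_0/b$,
$$\Psi''(z)=\frac{\Theta}{b\,w(z_0)},\qquad\Theta=2h'(x)+(x-x_0)h''(x).$$

*Step 3: small curvature.* Put $\ell=K^{-1/20}$, and consider pairs with $|\Theta|\le2\ell^2$ at $z_1$. By Cond. 2(b) and the Lipschitz continuity of $h'$, at most $CK\ell^\kappa$ points $z_1$ have $|h'(x)|\le2\ell$. For any other $z_1$, the inequality $|\Theta|\le2\ell^2$ forces $|h''(x)|\ge c\ell$, and so confines $x_0$ to an interval of length $C\ell$. In total there are at most $CK^2\ell^\kappa=CK^{2-6\gamma}$ such pairs.

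*Step 4: the other pairs.* Fix $z_0$, and cut the range of $z_1$ into windows of length $K^{1/4}$. On a window containing a point with $|\Theta|>2\ell^2$,
$$cK^{-11/10}\le|\Psi''|\le CK^{3\gamma-1}.$$
Let $z<z+i<z+i+j$ be three solutions of (11) in this window, so that $i,j$ are integers. For some $\xi$ in the window,
$$j\Psi(z)-(i+j)\Psi(z+i)+i\Psi(z+i+j)=\tfrac12ij(i+j)\Psi''(\xi).$$
The left side is within $C(i+j)K^{5\gamma-1}=o(1)$ of an integer, and the right side is $o(1)$. The integer is therefore $0$, and $ij\le CK^{5\gamma+1/10}$.

Taking the first, median and last solutions shows that the window contains at most $CK^{3\gamma+1/20}$ of them. Summing over windows and over $z_0$ gives at most $CK^{9/5+3\gamma}\le CK^{2-6\gamma}$ pairs. ∎

#### A.3.4 Growth along critical orbits

Say that **(CE$_n$)** holds if every relevant critical value $v=F(c_z)$ satisfies
$$E_1(v)\ge-\alpha,\qquad E_k(v)\ge\chi k\quad(2\le k\le n).$$
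This is a finite-time Collet–Eckmann condition.

**Lemma 13.** *Assume (P1) and (CE$_{n-1}$), where $n\ge2$. Let $y\in X$ and $1\le m\le n$. If $s_0>1/2$ and $u_1,\dots,u_{m-1}>0$, then*
$$m\le BS_m,\qquad\sum_{i<m}s_i\le BS_m.$$
*The second inequality also holds without the assumptions on $s_0$ and the $u_i$.*

*Proof.* We may assume $S_m<\infty$.

*Step 1: binding.* Let $y'\in X$ be noncritical, and let $v$ be the image of the nearest critical point. Then
$$r:=|F(y')-v|\le CMq(y')^2.$$
Mark quantities along the orbit of $v$ with a star. Let $p=p(y')\ge1$ be the least integer with $rD^*_{p-1}>2^{-p}q^*_{p-1}$, or $\infty$ if there is none.

For $1\le j\le\min(p,n)$, Lemma 10 applies to the first $j-1$ steps of the orbit of $v$. It gives $D_j(y')\ge Mq(y')D^*_{j-1}$. Since $E^*_{j-1}\ge\chi j-2\chi-\alpha$, we obtain
$$E_j(y')\ge\chi j-s(y').\tag{12}$$
If $p<n$, the definition of $p$ also gives
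$$D_p(y')^2\ge cMr(D^*_{p-1})^2\ge c2^{-p}D_p^*.$$
Hence $E_p(y')\ge\frac12E_p^*-Cp/\log M$. For large $K$ this means
$$E_p(y')\ge\chi p/3\quad\text{if }p\ge2,\qquad E_p(y')\ge-\alpha\quad\text{if }p=1.\tag{13}$$

*Step 2: blocks.* Start at time $k=0$. As long as $k+p(y_k)<m$, cut off a block of length $p(y_k)$ and advance $k$ to its end. The process stops at some $k<m$ with $m-k\le p(y_k)$.

Call a block *neutral* if it has length one and depth above $1-\gamma$. By (13), a neutral block contributes at least $-\alpha$ to $E_k$. Any other block contributes at least $\chi/3$ times its length; for length one this is because it contributes at least $\gamma$.

Let $l$ be the total length of the non-neutral blocks. By (P1) there are at most $2(l+1)$ neutral blocks, so $l\ge(k-2)/3$. Therefore
$$E_k\ge\chi l/3-2\alpha(l+1)\ge\chi k/12-1.$$

*Step 3: conclusion.* Since $u_1,\dots,u_{m-1}>0$, (6) gives $u_j=S_j-E_j$ for $j<m$. Thus
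$$s_k\le u_k+\sigma_k=S_{k+1}-E_k\le S_m+1.$$
Apply (12) to $y_k$ with $j=m-k$, and use $u_{m-1}\ge0$. This yields
$$\chi m/12-S_m-2\le E_m\le E_{m-1}+1\le S_m+1.$$
As $S_m>1/2$, we get $m\le96S_m/\chi$. Also $\sum_{i<m}s_i=m-E_m\le m+5S_m\le BS_m$.

For a general orbit, cut at the times when $u_i=0$. A piece that starts with depth at most $1/2$ has length one, and there $s_i=\sigma_i$. Every other piece is covered by the case just proved. ∎

**Lemma 14.** *(P1), (P2) and (P3$_k$) for all $k\le n$ imply (CE$_n$).*

*Proof.* We use induction on $n$. The case $n=1$ is part of (P2). Consider the orbit of $y_0=F(c_z)$.

Suppose $2\le n\le N$, and put $\delta=8\alpha N$ and $\Phi_i=u_i+1+\delta-S_i$. Since $S_n\le1+\delta$, we have $s_i\le u_i+\sigma_i\le\Phi_i$ for $i<n$. By (6),
$$\Phi_{i+1}\le\max(1+\delta,\Phi_i+s_i-1)\le\max(1+\delta,2\Phi_i-1).$$
Hence $s_i\le\Phi_i\le1+2^i\delta\le1+\gamma/20$.

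Apply (P1) to disjoint consecutive triples in $c_z,y_0,\dots,y_{n-1}$. At least $\lfloor(n+1)/3\rfloor\ge n/4$ of the depths $s_i$ are at most $1-\gamma$. So $E_n\ge\gamma n/4-\gamma n/20=\chi n$.

Suppose $n>N$. Lemma 13 and the induction hypothesis give $E_n\ge n-B(1+8\alpha n)\ge n/2$. ∎

#### A.3.5 The measure of the excluded parameters

**Lemma 15.** *The parameters in $\Omega_K$ that are not good have area at most $CK^{2-\alpha}$.*

*Proof.* Fix a unit square, one of its $O(K)$ indices $z$, and a segment across the square in the chosen direction $\partial$. Parametrize the segment by $t\in[0,1]$, and extend it to $(-1,2)$. Let $y_i(t)=F^{i+1}(c_z)$, and let dots denote $t$-derivatives. By (5) and (8),
$$c\le|\dot y_0|\le C,\qquad|\ddot y_0|\le C,\qquad\dot y_{i+1}=F'(y_i)\dot y_i+(\partial F)(y_i).$$

*Step 1: (P2).* The point $y_0$ moves at speed at least $c$, and the critical points at speed $O(1/K)$. So $s_0>1+\alpha$ on a set of measure $O(M^{-1-\alpha})$.

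If $|\dot y_1|\le1$, then $|F'(y_0)|\le C$, so $y_0$ is within $C/K$ of $Z$. The latter happens on boundedly many $t$-intervals. On each of them, $\ddot y_1=F''(y_0)\dot y_0^2+O(1)$ has modulus at least $cK$. Thus $|\dot y_1|<M^{-\alpha}$ also holds only on a set of measure $O(M^{-1-\alpha})$.

*Step 2: distortion in the parameter.* Note that (P2) implies (P3$_1$). Fix $n\ge2$. Let $G$ consist of the $t\in[0,1]$ for which the parameter lies in the square and in $\Omega_K$, $z$ is relevant, and (P1), (P2) and (P3$_k$) for all $k<n$ hold. For $t\in G$, Lemma 14 gives
$$D_0=1,\qquad D_1\ge M^{-\alpha},\qquad D_i\ge M^{\chi i}\quad(2\le i<n).$$

We check the hypotheses of Lemma 11 for the intervals $U_k(t)$ with center $t$ and radius $M^{-3\alpha}r_k(t)$, where $k<n$.

For $t'\in U_k(t)$, the sequence $y_i(t')$ is a pseudo-orbit of the map at $t$, with errors $O(|t'-t|)$. Since $\sum_{i\le k}1/D_i\le3M^\alpha$, Lemma 10 applies with $r=r_k$. The function $q$ itself changes by at most $C|t'-t|/M\le r_kD_i/50$. So for $i<k$,
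$$|q_i(t')-q_i(t)|\le r_kD_i/25\le2^{i-k}q_i(t)/25.$$
This proves (a). We also have $|y_k(t')-y_k(t)|\le2$, and $D_i(t')$ is comparable to $D_i(t)$ for $i\le k$.

*Step 3: transversality.* Put
$$R_k=\frac{\dot y_k}{(F^k)'(y_0)}=\dot y_0+\sum_{i=1}^k\frac{(\partial F)(y_{i-1})}{(F^i)'(y_0)}.$$
We claim that $|R_k|\ge cM^{-\alpha}$ on $U_k(t)$. For $k=0$ this is (8), so let $k\ge1$.

At $t$ we have $|R_1|\ge cM^{-\alpha}$. This follows from (8) if $D_1$ exceeds a large constant, and from (P2) otherwise.

On $U_k(t)$ we have $|\dot R_1|\le C(1+D_1^{-1}+MD_1^{-2})$. By (7), the radius of $U_k(t)$ is at most $M^{-3\alpha}D_1/M$. So $R_1$ varies by at most
$$CM^{-3\alpha}(1+D_1^{-1})\le CM^{-2\alpha}.$$
Finally $|R_k-R_1|\le CM^{-2\chi}$ on $U_k(t)$. The claim follows.

*Step 4: (P3$_n$).* On $U_k(t)$, the point $y_k$ moves monotonically with speed at least $cM^{-\alpha}D_k$. This is much larger than the speed of the critical points, and only boundedly many of them are nearby. So $q_k\le\ell$ on a subset of measure at most $C\ell M^\alpha/D_k$. This is (b), with $A=CM^{4\alpha}$.

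Lemma 11 with $\beta=1-\alpha$ now gives, for $K$ large independently of $n$,
$$|\{t\in G:S_n>1+8\alpha n\}|\le M^{5\alpha n-(1-\alpha)(1+8\alpha n)}\le M^{-1-\alpha n}.$$

A parameter that satisfies (P1) and (P2) but is not good has a first $n$ at which (P3$_n$) fails, and so is counted here for some $z$. Integrate over parallel segments, then sum over $n$ and over the $O(K)$ indices $z$. The loss is $O(K^{-\alpha})$ per square. There are $O(K^2)$ squares, and Lemma 12 accounts for (P1). ∎

Let $\mathcal G$ be the image of the good parameters under $(a,b)\mapsto(a/b,1/b)$, as $K$ runs through the large powers of $2$. The Jacobian has modulus $b^{-3}$, so Lemma 15 gives the measure bound in Thm. 7.

### A.4 On ergodicity and the Lyapunov exponent

Fix a good parameter. By Lemma 14, Lemma 13 now holds for every length.

**Lemma 16.** *Let $y_0$ have a density $\rho$ on $X$ with $V=|\rho|_{BV}<\infty$. The following hold for all sufficiently large $n$, and for all $n\ge0$ if $V\le1$. The constant $C$ does not depend on $\rho$.*

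*(i) There is a function $0\le\bar\rho\le\mathcal L^n\rho$ with $|\bar\rho|_{BV}\le C$ and $\int\bar\rho\ge1-CK^{-1/2}$.*

*(ii) $\mathbb E(s_n-\frac12)_+\le CK^{-1/2}$.*

*(iii) If $\psi$ and an antiderivative $\Psi$ are both bounded by $1$ on $X$, then $|\mathbb E\psi(y_{n+1})|\le CK^{-1/2}$.*

*Proof.* Call the intervals $[j/2,(j+1)/2]$, $j\in\mathbb Z$, *cells*. An *$n$-branch* is an interval that $F^n$ maps diffeomorphically onto a cell and that contains a point $y\in X$ with $u_n(y)=0$. Distinct $n$-branches have disjoint interiors.

*Step 1: regular times.* If $u_n(y)=0$, then $r_n=1/D_n$. By Lemma 10, $F^n$ maps $(y-r_n,y+r_n)$ diffeomorphically over the $0.9$-neighborhood of $y_n$. So $y$ lies in a branch $W$, with $|W|$ comparable to $r_n\le2^{-n}$. On $W$, (7) gives
$$\Big|\frac{(F^n)''}{(F^n)'}\Big|\le C\sum_{i<n}\frac{D_i}{q_i}\le\frac C{|W|}.$$
Hence $1/|(F^n)'|$ has supremum and variation $O(|W|)$ on $W$.

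The function $\rho_W=\mathcal L^n(\rho1_W)$ is supported in one cell, and satisfies
$$|\rho_W|_{BV}\le C\int_W\rho+C|W|\int_{\operatorname{int}W}|\rho'|.$$
Summing over the branches,
$$\sum_W\|\rho_W\|_\infty\le\sum_W|\rho_W|_{BV}\le C\Lambda_n,\qquad\text{where }\Lambda_n=1+2^{-n}V.\tag{14}$$

*Step 2: excursions.* For $m\ge1$, let
$$A_m=\{y\in X:u_1,\dots,u_m>0\},\qquad t_m=\sup_{Q\text{ a cell}}\int_{Q\cap A_m}S_m\,dy.$$
On $A_m$ we have $s_0>1/2$, so $|Q\cap A_m|\le CK^{-1/2}$. By Lemma 13, also $S_m\ge m/B$ on $A_m$.

Whenever $S\ge\ell\ge0$, we have $S\le M^{S/2-\ell/4}$. Combine this with (9):

- For $m\le4B$, splitting at $\ell=4$ gives $t_m\le CK^{-1/2}$.
- For $m>4B$, taking $\ell=m/B$ gives $t_m\le C^mM^{-m/(4B)}\le M^{-m/(8B)}$.

Therefore $\sum_mt_m\le CK^{-1/2}$.

If $u_n>0$, let $k<n$ be the last time with $u_k=0$. Then $y_k\in A_{n-k}$, and Lemma 13 gives $1+s_{n-1}\le CS_{n-k}(y_k)$. Applying (14) at time $k$,
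$$\mathbb E\big[(1+s_{n-1})1_{\{u_n>0\}}\big]\le C\sum_{k<n}\Lambda_kt_{n-k}.\tag{15}$$
For the values of $n$ in the statement, $\Lambda_n\le2$, and the right side of (15) is at most $CK^{-1/2}$ at both $n$ and $n+1$.

*Step 3: conclusions.* Taking $\bar\rho=\sum_W\rho_W$ proves (i). Since $s_n>1/2$ implies $u_{n+1}>0$, (15) proves (ii).

For (iii), extend $\psi$ by zero, and consider $\int(\psi\circ F)\rho_W$. The $K^{-1/2}$-neighborhood of the critical set contributes at most $CK^{-1/2}\|\rho_W\|_\infty$. The rest of the cell consists of boundedly many intervals, on which $1/F'$ has supremum and variation $O(K^{-1/2})$. There we write $\psi\circ F=(\Psi\circ F)'/F'$ and integrate by parts, obtaining at most $CK^{-1/2}|\rho_W|_{BV}$. Sum over $W$ using (14), and add the missing mass from (i). ∎

We use the following decomposition theorem (Komorník and Lasota, 1987; Lasota and Mackey, 1994, Theorem 5.3.1).

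**Theorem 17.** *Let $\mathcal L$ be a Markov operator on $L^1$ of a finite measure space. Suppose there are $\delta>0$ and $\theta<1$ such that, for every density $\rho$ and all $n\ge n_0(\rho)$, $\int_E\mathcal L^n\rho\le\theta$ whenever $|E|\le\delta$. Then there are finitely many densities $\rho^{(1)},\dots,\rho^{(l)}$, with disjoint supports and permuted by $\mathcal L$, with the following property. For every density $\rho$ there are coefficients $\lambda_i\ge0$ such that $\|\mathcal L^n(\rho-\sum_i\lambda_i\rho^{(i)})\|_1\to0$.*

*Proof of Thm. 7.* The measure bound on $\mathcal G$ was proved above.

(i) Densities of bounded variation are dense among all densities, and $\mathcal L$ does not increase the $L^1$ norm. So Lemma 16(i) verifies the hypothesis of Thm. 17.

Averaging the $\rho^{(i)}$ over each cycle of the permutation gives mutually singular invariant distributions $\mu_j$. By Thm. 17, every nondegenerate invariant distribution is a convex combination of them. Applying this to restrictions of $\mu_j$ to invariant sets shows that each $\mu_j$ is ergodic.

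Let $\mathcal N$ be the set of points of $X$ whose empirical distributions converge to no $\mu_j$. It is its own preimage in $X$, and by Birkhoff's theorem it is null for each $\mu_j$. For the uniform density $\rho$, we get $\int_{\mathcal N}\rho=\int_{\mathcal N}\mathcal L^n\rho\to0$. Hence $|\mathcal N|=0$.

(iii) The integral of $\psi_\phi$ over any unit interval is $O(\epsilon)$, and $|X|=O(1/\epsilon)$. So $\psi_\phi$ has an antiderivative bounded by $C$ on $X$. The hypothesis on $\nu_0$ becomes $V\le1$ after rescaling. Apply Lemma 16(iii) and (1).

(ii) Let $\mu$ be nondegenerate and invariant. Approximate its density in $L^1$ by a density $\rho$ of bounded variation. The error does not grow under $\mathcal L$, and the constants in Lemma 16 do not depend on $\rho$. So, in the variable $y$, and for $\psi$ as in Lemma 16(iii),
$$\Big|\int\psi\,d\mu\Big|\le CK^{-1/2},\qquad\int(s-\tfrac12)_+\,d\mu\le CK^{-1/2}.\tag{16}$$
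For the second bound, first truncate the integrand and then use monotone convergence. The first bound, applied to $\psi_\phi/C$, proves (ii).

(iv) Each $\rho^{(i)}$ is fixed by $\mathcal L^{l!}$. Approximate it by densities of bounded variation, and apply Lemma 16(i) at large multiples of $l!$. Helly's theorem gives a limit $0\le\bar\rho\le\rho^{(i)}$ with $|\bar\rho|_{BV}\le C$ and $\int\bar\rho\ge1/2$.

Take the lower semicontinuous version of $\bar\rho$. Its integral is at most $|\bar\rho|_{BV}$ times the length of the longest component of $\{\bar\rho>0\}$. So $\rho^{(i)}$ is positive almost everywhere on an interval of length $c$. The image of this interval under $F$ has length at least $cK\ge1$.

Return to the variable $x$. The function $g$ has mean zero and is nonconstant, so it takes both signs. If an interval in $J$ has length at least $\epsilon$ and contains $x$, its image under $\varphi$ therefore contains $[T(x)-c,T(x)+c]$. By induction, its $n$-th image contains $[T^n(x)-c,T^n(x)+c]$.

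Positivity almost everywhere on an interval passes to its image under $\mathcal L$. Hence, for large $n$, all the densities $\mathcal L^n\rho^{(i)}$ are positive almost everywhere near the common limit of the orbits of $T$. Their supports are disjoint, so $l=1$. Thm. 17 now gives $\mathcal L^n\rho\to\rho^{(1)}$ in $L^1$ for every density $\rho$. ∎

*Proof of Thm. 9.* We have $\varphi'(x)=F'(y)$ and
$$\log|F'|=\log\max(|F'|,2\sqrt M)-(s-\tfrac12)_+\log M.$$
By (16), the integral of the last term against each $\mu_j$ is $O(K^{-1/2}\log K)$.

The first term differs by $O(K^{-1/2})$ from the periodic function $\log\max(a|g'|,2\sqrt M)$, which is bounded by $C\log K$. The zeros of $g'$ are simple, so the mean of this function over a period is
$$\log a+\int_0^1\log|g'|+O(K^{-1/2}).$$
Subtract the mean, divide by $C\log K$, and apply the first bound in (16). This gives
$$\int\log|F'|\,d\mu_j=\log\frac\eta\epsilon+\int_0^1\log|f_1''|+O(K^{-1/2}\log K).$$

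By Birkhoff's theorem, this is the Lyapunov exponent at $\mu_j$-almost every point. After discarding the countably many preimages of critical points, the argument used for $\mathcal N$ extends the conclusion to Lebesgue-almost every $x_0\in J$. ∎
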